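\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fk}{F^{N:k}_{[0,T]}}
\newcommand{\Fb}{\bar F^{\otimes k}_{[0,T]}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}
\allowdisplaybreaks

\title{Sharp propagation of chaos in path space for Langevin particles\\
with repulsive forces beyond square integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
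\maketitle

\begin{abstract}
We study $k$ trajectories of a second order system of $N$ particles with isotropic noise. The kernel is a bounded measurable function plus an untruncated repulsive Riesz force of size $|x|^{-\alpha}$, where $d\in\{2,3\}$ and $d/2<\alpha<d-1/2$. It is not locally square integrable. The initial data are i.i.d.\ with a density dominated by a Gaussian, and the time interval is any finite one on which the mean field force is bounded. We prove that the total variation distance to $k$ independent McKean trajectories is $1-\exp(-\Gamma kN^{1-p}(\log N)^{-p/2})+o(1)$, uniformly in $k\le N$, with $p=2(d-1)/(2\alpha-1)$ and an explicit constant $\Gamma$. We also determine the squared Hellinger distance, for all $k$, up to an asymptotic factor of two. For the three-dimensional Coulomb force, chaos in total variation on path space thus holds exactly when $k=o(N^{1/3}(\log N)^{2/3})$.
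\end{abstract}

\section{Introduction}\label{sec:intro}

A mean field limit replaces many weakly interacting particles by independent ones. Its quantitative form asks how many particles can be observed, and in how much detail, before the replacement becomes visible. We study this question for whole trajectories of the second order system
\begin{equation}\label{eq:particle}
dX_i=V_i\,dt,\qquad m\,dV_i=\frac1{N-1}\sum_{j\ne i}K(X_i-X_j)\,dt-\gamma V_i\,dt+\sigma\,dW_i,\qquad 1\le i\le N.
\end{equation}
The $W_i$ are independent Brownian motions in $\R^d$. The states $Z_i=(X_i,V_i)$ are initially i.i.d.\ with density $f_0$, independently of the noise. The limiting McKean SDE is
\begin{equation}\label{eq:mckean}
d\bar X=\bar V\,dt,\qquad m\,d\bar V=E_t(\bar X)\,dt-\gamma\bar V\,dt+\sigma\,dW,\qquad E_t=K*\bar\rho_t,
\end{equation}
where $f_t$ is the density of $(\bar X(t),\bar V(t))$ and $\bar\rho_t=\int f_t\,dv$. Let $\Fk$ be the law of the first $k$ trajectories of \eqref{eq:particle}, and $\bar F_{[0,T]}$ the law of the trajectory of \eqref{eq:mckean}. Besides the relative entropy $D_{KL}$ we use
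\[
TV(P,Q)=\sup_B|P(B)-Q(B)|,\qquad \mathsf H^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .
\]

Our starting point is the main theorem of Li, Wang and Wang \cite{LWW}. For bounded kernels, and for Lipschitz kernels with sub-Gaussian data, it gives
\begin{equation}\label{eq:LWW}
D_{KL}\big(\Fk\,\|\,\Fb\big)\le Ce^{CT}\,k/N .
\end{equation}
For such regular kernels the hierarchy of Lacker \cite{Lacker} gives the order $(k/N)^2$, which is optimal in general. Hao, Zhang and Zhao \cite{HZZ} obtained the order $k/N$ on path space for kernels in a kinetic Kato class, which contains singularities $|x|^{-\alpha}$ with $\alpha<1/3$. In all these results, blocks of $k=o(N)$ trajectories are asymptotically independent, as in the work of Ben Arous and Zeitouni \cite{BAZ}. The proofs integrate $|K|^2$, which is impossible for the Coulomb force.

Stronger singularities have been reached for time marginals. Bresch, Jabin and Soler \cite{BJS} introduced weighted $L^q$ estimates on the BBGKY hierarchy for repulsive forces. Feng and Wang \cite{FW} and Jiang and Wu \cite{JW1} used them to treat the three-dimensional Coulomb force for short times. For that force, Jiang, Qiao, Wu and Zhang \cite{JQWZ} and Jiang and Wu \cite{JW2} then bounded the total variation distance of the $k$-particle marginal at any fixed time by $C_\varepsilon kN^{-1+\varepsilon}$. These are the closest earlier results. They do not compare the laws of trajectories, and we know of no published rate for $TV(\Fk,\Fb)$ when $K\notin L^2_{\rm loc}$.

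In this work we add a repulsive Riesz force $\kappa x/|x|^{\alpha+1}$ to the bounded kernel of \cite{LWW}, with $d\in\{2,3\}$ and $d/2<\alpha<d-1/2$. We assume that $\sigma$ is scalar, that $f_0$ is dominated by a Gaussian, and that $E$ is bounded on $[0,T]$. Theorem \ref{thm:main} then identifies the distance itself:
\[
TV\big(\Fk,\Fb\big)=1-\exp\Big(-\frac{\Gamma k}{N^{p-1}(\log N)^{p/2}}\Big)+o(1),\qquad p=\frac{2(d-1)}{2\alpha-1},
\]
uniformly in $k\le N$, with an explicit $\Gamma>0$. So propagation of chaos in path space extends beyond square integrability, although \eqref{eq:LWW} becomes false there. For the three-dimensional Coulomb force, $N^{1-\varepsilon}$ particles look independent at a fixed time, but only $o(N^{1/3}(\log N)^{2/3})$ trajectories do.

Several tools are borrowed. The use of driving processes follows \cite{LWW}, the projection of the drift on the observed particles follows \cite{Lacker}, and the removal of one particle is a partial Girsanov transform as in \cite{JTT}. Our a priori bound is the estimate of \cite{BJS}, combined with the conditioning of the initial law from \cite{JW1} and the truncation of the empirical far field from \cite{JQWZ,JW2}. The test in the lower bound is a scan statistic, and logarithmic detection thresholds are familiar from \cite{ADH,DJ}. The main new steps are a comparison of close encounters with those of independent particles (Lemma \ref{lem:transfer}), and an entropy estimate showing that all encounters below the threshold are invisible.

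Section \ref{sec:idea} explains the mechanism. Section \ref{sec:main} contains the assumptions, the theorem, its proof and the auxiliary lemmas. Section \ref{sec:dis} discusses the limits of the result. The a priori estimates are proved in the appendices.

\section{The main idea}\label{sec:idea}

This section is heuristic; only its definitions are used later. Take $m=\sigma=1$, and write $X_{ij}=X_i-X_j$, and similarly $V_{ij}$ and $Z_{ij}$. A trajectory determines its driving process
\[
\theta_i(t)=V_i(t)-V_i(0)+\int_0^t\big(\gamma V_i-E_s(X_i)\big)\,ds .
\]
Under the McKean law this is a Brownian motion. In the particle system,
\begin{equation}\label{eq:b}
\theta_i(t)=W_i(t)+\int_0^tb_i\,ds,\qquad b_i=\frac1{N-1}\sum_{j\ne i}K(X_{ij})-E_t(X_i).
\end{equation}
To tell the two laws apart is to detect the signal $b_i$ in white noise.

A particle passing by with relative velocity $w$ and impact vector $x^\perp$ contributes a short pulse to $b_i$. Its squared $L^2$ norm in time is
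\begin{equation}\label{eq:energy}
\mathsf e=\frac{c_\alpha\kappa^2}{N^2\,|w|\,|x^\perp|^{2\alpha-1}},\qquad c_\alpha=\int_\R(1+s^2)^{-\alpha}ds .
\end{equation}
This is of order one when $|x^\perp|$ is of order $r=N^{-2/(2\alpha-1)}$. A given particle has such an encounter during $[0,T]$ with probability about $Nr^{d-1}=N^{1-p}$. It is in the middle of one at a given instant with probability about $Nr^d=N^{-\lambda_*/2}$, where
\[
\lambda_*=\frac{2(2d-2\alpha+1)}{2\alpha-1}.
\]
Observing the pulse multiplies these odds by about $e^{\mathsf e/2}$. The encounter should therefore be visible when $\mathsf e>\lambda_*\log N$, and hidden otherwise. The total variation distance should be the probability that an observed particle has a visible encounter.

\section{The application to singular second order systems}\label{sec:main}

\begin{assumption}\label{ass}\quad
\begin{itemize}
\item[(a)] $d\in\{2,3\}$, $d/2<\alpha<d-1/2$, and $K=K_\alpha+K_0$, where $K_\alpha(x)=\kappa x/|x|^{\alpha+1}$, $\kappa>0$, and $K_0$ is bounded and Borel.
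\item[(b)] $m>0$, $\gamma\ge0$ and $\sigma>0$ are fixed scalars.
\item[(c)] $f_0(z)\le Ce^{-c|z|^2}$ for some $C,c>0$.
\item[(d)] Equation \eqref{eq:mckean} has a weak solution on $[0,T]$ whose force $E$ is bounded on $[0,T]\times\R^d$.
\end{itemize}
\end{assumption}

\begin{remark}
For $d=3$, $\alpha=2$ and $K_0=0$, condition (d) follows from (c) for every $T$. Indeed, Bouchut \cite{Bouchut} constructs a global solution of the Vlasov--Poisson--Fokker--Planck system, with force bounded on finite time intervals, whenever $f_0\in L^1\cap L^\infty$ has a velocity moment of order greater than six.
\end{remark}

Let $\omega_{d-1}$ be the volume of the unit ball of $\R^{d-1}$. Note that $1<p<2$, and put
\begin{gather*}
\epsilon_N=N^{1-p}(\log N)^{-p/2},\qquad \Theta_{N,k}=1-e^{-\Gamma k\epsilon_N},\\
\Gamma=\omega_{d-1}\Big(\frac{c_\alpha\kappa^2}{\sigma^2\lambda_*}\Big)^{p/2}\int_0^T\!\!\iiint f_t(x,v)f_t(x,v')\,|v-v'|^{1-p/2}\,dx\,dv\,dv'\,dt .
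\end{gather*}
Replacing $Z$ by $mZ/\sigma$ reduces the system to $m=\sigma=1$, and preserves Assumption \ref{ass} and the value of $\Gamma$. All proofs use this normalization.

\paragraph{Conventions.} We choose three parameters in order: a small $\eta>0$ depending on $d$ and $\alpha$, a much smaller $\delta>0$, and a large $q$ depending on $\delta$. Put $q'=q/(q-1)$ and
\[
\ell=N^{-1/d},\qquad r=N^{-2/(2\alpha-1)},\qquad R=rN^\delta,\qquad h=rN^\eta .
\]
Thus $r\ll R\ll h\ll\ell$, with polynomial ratios. Throughout, $N$ is large. A constant $C$ in an exponent of $N$ depends only on $d$ and $\alpha$. Other constants may depend on everything except $N$ and $k$. We write $A\lessapprox B$ for $A\le C'N^{C/q}B$.

A quantity is \emph{negligible} if it is $O(N^{1-p-c})$ for some $c>0$; it is then $o(\epsilon_N)$. Since $\alpha>d/2$, the quantities $N^{-1}$, $N^{1-d/\alpha}$ and $N^{-1}R^{d-2\alpha}=N^{1-p-(2\alpha-d)\delta}$ are negligible, and remain so after a loss $N^{C/q}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$, uniformly in the parameters involved. An unmarked norm $\|\cdot\|$ is that of $L^2(0,T)$.

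\subsection{Well-posedness and a priori estimates}

Let $P_\tau$ be the semigroup of $dX=V\,dt$, $dV=-\gamma V\,dt+dW$, and $\hat P_\tau$ the same semigroup with noise $\sqrt2\,W$. Let $U_{s,t}$ be the transition operator obtained from $P$ by adding the force $E$.

\begin{lemma}\label{lem:linear}
For bounded Borel $\varphi$ and $0\le s<t\le T$,
\begin{equation}\label{eq:grad}
|U_{s,t}\varphi|+(t-s)^{1/2}|\nabla_vU_{s,t}\varphi|\le C\hat P_{t-s}|\varphi|,
\end{equation}
where $C$ depends on $E$ only through $\|E\|_\infty$. Moreover, $f_t(z)\le Ce^{-c|z|^2}$ on $[0,T]$, and $t\mapsto f_t$ is continuous in $L^1$.

Suppose that a particle $Z$ has force $E_s(X)+b(s)$, where $b$ is progressive and $\sup_s\E|b(s)|<\infty$, and that each $Z(s)$ has a density. Then $u_s=U_{s,t}\varphi$ satisfies
\begin{equation}\label{eq:ito}
d\,u_s(Z(s))=\nabla_vu_s(Z(s))\cdot(b\,ds+dW),\qquad s<t .
\end{equation}
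In conditional expectation, the integrated identity holds up to $s=t$. Both identities also hold for functions of $N$ particles, with $U^{\otimes N}$ in place of $U$.
\end{lemma}

The proof is in Appendix \ref{app:linear}. In particular, $0<\Gamma<\infty$.

Write $K_\alpha=-\nabla\phi$ with $\phi=\kappa|x|^{1-\alpha}/(\alpha-1)$. When $K_0=0$, It\^o's formula for the total energy excludes collisions and explosion. A bounded force can then be added by Girsanov's theorem. So \eqref{eq:particle} has a weak solution without collisions, unique in law. The same holds for the variants below.

We now define an auxiliary system. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $0<a\le1$ set
\[
\phi_a=\chi(|x|/a)\,\phi,\qquad S=-\nabla\phi_a,\qquad L=K_\alpha-S .
\]
Then $L$ is bounded and Lipschitz, and $|S|+|L|\le C|x|^{-\alpha}$ uniformly in $a$. Fix $A$ such that $|L*\bar\rho_t|\le A-1$ for all $a$ and $t$. Let $\Pi$ be the projection onto the closed ball of radius $A$. In the auxiliary system the force on particle $i$ is
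\[
\frac1{N-1}\sum_{j\ne i}(S+K_0)(X_{ij})+\Pi\Big(\frac1{N-1}\sum_{j\ne i}L(X_{ij})\Big),
\]
and the initial law is $f_0^{\otimes N}$ conditioned on
\[
\Omega_0=\Big\{\max_i\frac1{N-1}\sum_{j\ne i}\phi(X_{ij}(0))\le1+\|\phi*\bar\rho_0\|_\infty\Big\}.
\]
We write $\PP$ for the true system, $\PP^*$ for the auxiliary one, and $\bar\PP$ for $N$ independent McKean particles. All three are exchangeable. Under $\PP^*$, $b_i$ denotes the auxiliary force minus $E_t(X_i)$. Put
\[
K^\near=K_\alpha\one_{|x|\le R},\qquad b_i^\near=\frac1{N-1}\sum_{j\ne i}K^\near(X_{ij}),\qquad b_i^\far=b_i-b_i^\near .
\]
Let $\zeta=0$ on $\Omega_0^c$. On $\Omega_0$, let $\zeta$ be the first time at which one of the arguments of $\Pi$ has norm at least $A$.

\begin{proposition}\label{prop:apriori}
There are $a>0$ and a nondegenerate Gaussian probability measure $\mathsf g$ on $\R^{2d}$, both independent of $N$, with the following properties.
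\begin{itemize}
\item[(a)] For $n\le N$, $t\le T$ and $\psi\ge0$, we have $\E^*\psi(Z_1(t),\dots,Z_n(t))\le C^n\|\psi\|_{L^{q'}(\mathsf g^{\otimes n})}$.
\item[(b)] With $\PP^*$-probability $1-O(N^{-10})$, at all times $t\le T$, we have $\max_j|Z_j|\le N^{1/q}$ and no ball of radius $\ell$ contains more than $CN^{1/q}$ positions.
\item[(c)] Let $\beta=(1-2/q)d/\alpha\in(1,2)$ and $\nu=\ell^{d-\alpha}$. Then $\sup_t\E^*|b_1(t)|^\beta\le C$ and
\[
\E^*\int_0^T|b_1|^\beta dt\lessapprox\nu^\beta\lessapprox N^{1-d/\alpha}.
\]
\item[(d)] The quantities $\E^*\|b_1^\far\|^2$, $\PP(\Omega_0^c)$ and $\PP^*(\zeta\le T)$ are negligible.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:apriori}. The two dynamics agree before $\zeta$. Hence the laws of $(Z,W)$ under $\PP$ and $\PP^*$ are at negligible total variation distance, and we pass between their probabilities without comment. Also,
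\begin{equation}\label{eq:compare}
\E[\one_{t<\zeta}Y]\le\E^*[\one_{t<\zeta}Y]
\end{equation}
for every $Y\ge0$ determined by the paths up to time $t$.

\subsection{Sharp propagation of chaos in path space and its corollaries}

We first describe the close encounters. For a relative state $(x,w)$, let $\mathsf t=-x\cdot w/|w|^2$ be the time to closest approach under free flight, and let $x^\perp=x+\mathsf tw$. Define
\[
\mathcal I=\big\{(x,w):\ N^{-\delta}\le|w|\le N^\delta,\ \ h\le\mathsf t\le2h+r,\ \ |x^\perp|\le2R\big\}.
\]
Then $\mathcal I=-\mathcal I$, $|\mathcal I|\le N^{C\delta}hr^{d-1}$, and $|x|\le3h|w|$ on $\mathcal I$.

Consider the grid times $t_n=nh\in[0,T-3h]$. Particles $i$ and $j$ have an \emph{approach} at $t_n$ if $(x,w)=Z_{ij}(t_n)\in\mathcal I$. The approach is \emph{$\lambda$-strong} if the number $\mathsf e$ in \eqref{eq:energy} is at least $\lambda\log N$. Its \emph{signal} for particle $i$ is
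\begin{equation}\label{eq:signal}
g(t)=N^{-1}K_\alpha\big(x^\perp+(t-t^*)w\big)\one_{|t-t^*|\le h/2},\qquad t^*=t_n+\mathsf t .
\end{equation}
It is known at time $t_n$ and supported in $[t_n+h/2,t_n+3h]$. The part of the untruncated pulse with $|t-t^*|\ge h/4$ has squared norm at most $CN^{2\alpha\delta-(2\alpha-1)\eta}=o(1)$. So $\|g\|^2=\mathsf e-o(1)$.

Let $n_i$ be the number of approaches involving $i$. The action of particle $j$ on the others is measured by the local martingale and bracket
\[
M_j(t)=\frac1{N-1}\sum_{i\ne j}\int_0^tK(X_{ij})\cdot dW_i,\qquad Q_j=\langle M_j\rangle .
\]
We call particle $i$ \emph{regular} if one of the following holds.
\begin{itemize}
\item[(R0)] $n_i=0$, the particle stays at distance greater than $R$ from all others on $[0,T]$, $\|b_i\|\le2$ and $Q_i(T)<1$.
\item[(R1)] $n_i=1$, the approach has $|x^\perp|\ge rN^{-\delta}$, and the particle stays at distance greater than $R$ from all others except its partner. Moreover, $\|b_i-g\|\le2$ and $Q_i(T)^{1/2}\le\|g\|+2$.
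\end{itemize}

\begin{proposition}\label{prop:enc}
The following hold under $\PP^*$.
\begin{itemize}
\item[(a)] $\E^*n_1\le N^{1-p+C\delta}$, and $\E^*[n_1\one_{n_1\ge2}]$ is negligible.
\item[(b)] Fix $\lambda,\Lambda>0$. Uniformly in $1\le k\le\Lambda/\epsilon_N$, the probability that one of the first $k$ particles has a $\lambda$-strong approach is $(1+o(1))\Theta^\lambda_{N,k}$, where
\[
\Theta^\lambda_{N,k}=1-\exp\big(-(\lambda_*/\lambda)^{p/2}\,\Gamma k\epsilon_N\big).
\]
The probability that two of them approach each other is $o(k\epsilon_N)$.
\item[(c)] The probability that particle $1$ is not regular is negligible.
\end{itemize}
\end{proposition}

This is proved in Section \ref{sec:aux}. We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let \eqref{eq:particle} start from $f_0^{\otimes N}$. As $N\to\infty$, uniformly in $1\le k\le N$,
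\begin{gather}
TV\big(\Fk,\Fb\big)=\Theta_{N,k}+o(1),\label{eq:TV}\\
(1-o(1))\,\Theta_{N,k}\le\mathsf H^2\big(\Fk,\Fb\big)\le(2+o(1))\,\Theta_{N,k}.\label{eq:Hell}
\end{gather}
Moreover, for every $\Lambda>0$ there are path laws $G^{N,k}$ such that, uniformly in $1\le k\le\Lambda/\epsilon_N$,
\begin{equation}\label{eq:KL}
TV\big(\Fk,G^{N,k}\big)\le(1+o(1))\,\Theta_{N,k},\qquad D_{KL}\big(G^{N,k}\,\|\,\Fb\big)=o(k\epsilon_N).
\end{equation}
\end{theorem}

\begin{proof}
Until the last step we take $k\le\Lambda/\epsilon_N$. Then $k<N$, and $\Theta_{N,k}$ is comparable to $k\epsilon_N$. The levels $\lambda,\lambda'$ below are fixed before $\delta$ is chosen.

\medskip\noindent\textbf{Step 1: a test for strong approaches.}
Fix $\lambda>\lambda'>\lambda_*$. Let $\mathcal G$ be the set of possible signals \eqref{eq:signal} with $|x^\perp|\ge rN^{-\delta}$. They satisfy $\|g\|\le CN^{\alpha\delta}$. Divide the range of the parameters $(t^*/r,x^\perp/r,w)$ into cubes of side $N^{-(\alpha+3)\delta}$. Choose one signal from each cube that contains any. This gives a set $\hat{\mathcal G}\subset\mathcal G$ with at most $r^{-1}N^{C\delta}$ elements.

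The line $y(t)=x^\perp+(t-t^*)w$ satisfies $|y(t)|\ge N^{-\delta}\max(r,|t-t^*|)$. Two lines from the same cube therefore differ by at most $CN^{-(\alpha+1)\delta}|y(t)|$. Since $|\nabla K_\alpha(y)|\le C|K_\alpha(y)|/|y|$, the representative $\hat g$ of $g$ satisfies $\|g-\hat g\|\le1$. Consider the event, for a single trajectory,
\[
\mathcal D=\Big\{\int_0^T\hat g\cdot d\theta\ge\sqrt{\lambda'\log N}\,\|\hat g\|\ \text{ for some }\hat g\in\hat{\mathcal G}\Big\}.
\]
Under the McKean law $\theta$ is a Brownian motion, so
\[
\bar F_{[0,T]}(\mathcal D)\le r^{-1}N^{C\delta-\lambda'/2}=N^{1-p+C\delta-(\lambda'-\lambda_*)/2},
\]
which is negligible.

In the particle system, consider an approach of particle $1$ at $t_n$ with signal in $\mathcal G$. Its representative $\hat g$ is known at $t_n$ and supported after $t_n$. So $\int\hat g\cdot dW_1/\|\hat g\|$ is a standard Gaussian, conditionally on the past at $t_n$. Put $c_1=(\sqrt\lambda-\sqrt{\lambda'})/2$. The expected number of approaches for which this variable is below $-c_1\sqrt{\log N}$ is at most $N^{-c_1^2/2}\E^*n_1$, which is negligible. If there is none, and particle $1$ is regular with a $\lambda$-strong approach, then \eqref{eq:b} and (R1) give
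\[
\frac1{\|\hat g\|}\int\hat g\cdot d\theta_1\ge\|\hat g\|-3-c_1\sqrt{\log N}\ge\sqrt{\lambda'\log N}.
\]
Let $\mathcal D_k$ be the event that one of the $k$ trajectories lies in $\mathcal D$. By Proposition \ref{prop:enc},
\begin{equation}\label{eq:lower}
\Fk(\mathcal D_k)\ge(1-o(1))\,\Theta^\lambda_{N,k},\qquad\Fb(\mathcal D_k)=o(k\epsilon_N).
\end{equation}

\medskip\noindent\textbf{Step 2: stopping before an encounter becomes visible.}
Now fix $0<\lambda<\lambda'<\lambda_*$. Put $c_2=(\lambda'-\lambda)/4$ and $D_j=\exp(-M_j-Q_j/2)$. Call $j$ \emph{good} if it is regular and $M_j(t)\le c_2\log N$ at all times $t\le T$ with $Q_j(t)\le\lambda_*\log N$. Let $\mathcal S_j$ be the first time that $Q_j=1$. By (R0) and Proposition \ref{prop:enc},
\begin{equation}\label{eq:S}
\PP(\mathcal S_j\le T)+\PP^*(\mathcal S_j\le T)\le N^{1-p+C\delta}.
\end{equation}
Apply the exponential martingale inequality before $\mathcal S_j$, and conditionally after $\mathcal S_j$. The condition on $M_j$ fails with probability at most
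\[
e^{-c_2^2(\log N)^2/8}+N^{1-p+C\delta}N^{-c_2^2/(8\lambda_*)} .
\]
So the probability that $j$ is not good is negligible. By exchangeability, the $\PP^*$-probability that particle $1$ approaches a particle that is not good is at most
\[
\E^*[n_1\one_{1\text{ not good}}]\le\PP^*(1\text{ not good})+\E^*[n_1\one_{n_1\ge2}],
\]
which is negligible too. If $j$ is good and its approach is not $\lambda$-strong, then (R1) gives $Q_j(T)\le(\lambda+o(1))\log N$. Hence $D_j>N^{-\lambda'/2}$ on $[0,T]$.

Let $\mathcal T$ be the minimum of $\zeta$ and the first time $t$ at which one of the following occurs:
\begin{itemize}
\item $|V_j(t)|\ge2N^{1/q}$ for some $j\le N$;
\item $\int_0^t|b_i|^2ds\ge N$ for some $i\le k$;
\item $|X_{ij}(t)|\le R$ for some $i\le k$ and $j\ne i$, with either $j\le k$ or $D_j(t)\le N^{-\lambda'/2}$.
\end{itemize}
The preceding bounds and Propositions \ref{prop:apriori} and \ref{prop:enc} yield
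\begin{equation}\label{eq:T}
\PP(\mathcal T\le T)\le(1+o(1))\,\Theta^\lambda_{N,k}.
\end{equation}
From now on we work under $\PP$. Let $\tilde Z$ equal $Z^{(k)}=(Z_1,\dots,Z_k)$ up to $\mathcal T$. After $\mathcal T$, continue it with the force $E$ and fresh noise. Its law $\mathsf P$ is equivalent to $\Fb$ by Lemma \ref{lem:entropy}, and $TV(\Fk,\mathsf P)\le\PP(\mathcal T\le T)$.

\medskip\noindent\textbf{Step 3: comparison with the system without particle $N$.}
Delete particle $N$ from \eqref{eq:particle}, keeping the factor $1/(N-1)$. Let $\mathsf P'$ be the law of the first $k$ trajectories of this system. By Lemma \ref{lem:entropy}, $\mathsf P'\ll\mathsf P$. Let $\varrho_t$ be the right-continuous density process on the canonical path space, and set
\[
\mathcal T'=\inf\{t:\varrho_t>N^{C_0\delta}\},\qquad B=\{\mathcal T'\le T\}.
\]
By optional stopping, $\mathsf P'(B)\ge N^{C_0\delta}\mathsf P(B)$.

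The variable $D^\circ=D_N(\mathcal S_N\wedge T)$ has mean one, and each of its moments is bounded uniformly in $N$. Let $B'=\{\mathcal S_N\le T\}\cup\{\mathcal T\le T\}\cup\{\tilde Z\in B\}$. By \eqref{eq:cav1} below, $\mathsf P'(B^c)\ge\E[D^\circ(1-\one_{B'})]$. With \eqref{eq:S} and \eqref{eq:T} we obtain
\[
N^{C_0\delta}\mathsf P(B)\le\E[D^\circ\one_{B'}]\le N^\delta\PP(B')+O(N^{-10})\le N^\delta\big(kN^{1-p+C\delta}+\mathsf P(B)\big).
\]
Choose $C_0$ large, depending only on $d$ and $\alpha$. Then $\mathsf P(B)=o(k\epsilon_N)$.

Let $G$ be the law obtained from $\mathsf P$ by stopping its density with respect to $\Fb$ at $\mathcal T'$. Then
\begin{equation}\label{eq:upperTV}
TV(\Fk,G)\le\PP(\mathcal T\le T)+\mathsf P(B)\le(1+o(1))\,\Theta^\lambda_{N,k}.
\end{equation}

\medskip\noindent\textbf{Step 4: the entropy of $G$.}
Lemma \ref{lem:entropy} and symmetry give
\[
D_{KL}(G\,\|\,\Fb)=\frac k2\int_0^T\E_{\mathsf P}\big[\one_{t<\mathcal T'}|\pi_t|^2\big]dt,\qquad
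\pi_t(\tilde Z)=\E\big[\one_{t<\mathcal T}\,b_1(t)\mid\tilde Z_{[0,t]}\big].
\]
Split $\pi=\pi^\near+\pi^\far$ according to $b_1=b_1^\near+b_1^\far$. The time integral for $\pi^\far$ is negligible, by Jensen's inequality, \eqref{eq:compare} and Proposition \ref{prop:apriori}(d).

For the near part, fix $t$ and let $Y=\one_{t<\mathcal T'}\pi_t^\near$, a function of $k$ paths up to time $t$. On $\{t<\mathcal T\}$ we have $\tilde Z_{[0,t]}=Z^{(k)}_{[0,t]}$, and only particles $j>k$ contribute to $b_1^\near$. These particles are exchangeable, so
\begin{align*}
\E_{\mathsf P}|Y|^2&=\E\big[\one_{t<\mathcal T}\,b_1^\near(t)\cdot Y(Z^{(k)})\big]
\le\E\big[\one_{t<\mathcal T}\,|K^\near(X_{1N}(t))|\,|Y(Z^{(k)})|\big]\\
&\le N^{\lambda'/2}\,\E\big[D_N(t)\,|K^\near(X_{1N}(t))|\,\one_{|V_N(t)|\le2N^{1/q}}\,|Y(Z^{(k)})|\big]\\
&\lessapprox N^{\lambda'/2}R^{d-\alpha}\,\E_{\mathsf P'}|Y| .
\end{align*}
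The second line uses the definition of $\mathcal T$, and the third uses \eqref{eq:cav2}. By the definition of $\mathcal T'$ and Proposition \ref{prop:apriori}(a),
\[
\E_{\mathsf P'}|Y|\le N^{C_0\delta}\E_{\mathsf P}|Y|\le N^{C_0\delta}\E^*|K^\near(X_{12}(t))|\lessapprox N^{C_0\delta}R^{d-\alpha}.
\]
Since $r^{2(d-\alpha)}=N^{1-p-\lambda_*/2}$, we conclude that $\E_{\mathsf P}|Y|^2\le N^{1-p+C\delta-(\lambda_*-\lambda')/2}$. This is negligible, and so
\begin{equation}\label{eq:upperKL}
D_{KL}(G\,\|\,\Fb)=o(k\epsilon_N).
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
As $\lambda\to\lambda_*$, the ratio $\Theta^\lambda_{N,k}/\Theta_{N,k}$ tends to one uniformly in $N$ and $k$. A diagonal choice of $\lambda\uparrow\lambda_*$ in \eqref{eq:upperTV} and \eqref{eq:upperKL} proves \eqref{eq:KL}. The upper bounds in \eqref{eq:TV} and \eqref{eq:Hell} follow from the triangle inequality and the relations $2TV^2\le D_{KL}$, $\mathsf H^2\le2TV$ and $\mathsf H^2\le D_{KL}$.

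The lower bounds follow from \eqref{eq:lower} with $\lambda\downarrow\lambda_*$, using $\mathsf H^2(P,Q)\ge(\sqrt{P(\mathcal D_k)}-\sqrt{Q(\mathcal D_k)})^2$.

Finally, both distances are nondecreasing in $k$ by the data processing inequality. For $k>\Lambda/\epsilon_N$, both $TV$ and $\mathsf H^2$ are therefore at least $1-e^{-\Gamma\Lambda}-o(1)$, while $TV\le1$ and $\mathsf H^2\le2$. Letting $\Lambda\to\infty$ gives uniformity in all $k\le N$.
\end{proof}

\begin{corollary}[size of chaos]
Under Assumption \ref{ass}, for $k=k(N)$, we have $TV(\Fk,\Fb)\to0$ if and only if $k\epsilon_N\to0$. The distance tends to $1$ if and only if $k\epsilon_N\to\infty$. In the Coulomb case $d=3$, $\alpha=2$,
\[
\epsilon_N=N^{-1/3}(\log N)^{-2/3},\qquad
\Gamma=\pi\Big(\frac{\pi\kappa^2}{4\sigma^2}\Big)^{2/3}\int_0^T\!\!\iiint f_t(x,v)f_t(x,v')|v-v'|^{1/3}\,dx\,dv\,dv'\,dt .
\]
\end{corollary}

\begin{proof}
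Apply \eqref{eq:TV}. In the Coulomb case $p=4/3$, $\lambda_*=2$ and $c_\alpha=\pi/2$.
\end{proof}

\begin{corollary}[failure of the rate $k/N$]
Under Assumption \ref{ass}, uniformly in $k\le N$,
\[
D_{KL}\big(\Fk\,\|\,\Fb\big)\ge(1-o(1))\,\Gamma k\epsilon_N .
\]
Since $N\epsilon_N\to\infty$, the bound \eqref{eq:LWW} does not extend to these kernels.
\end{corollary}

\begin{proof}
For $k=1$, use \eqref{eq:Hell} and $D_{KL}\ge\mathsf H^2$. Relative entropy with respect to a product measure is superadditive.
\end{proof}

\subsection{Auxiliary lemmas and the proof of Proposition \ref{prop:enc}}\label{sec:aux}

The first lemma is Girsanov's theorem combined with the projection of the drift. See \cite[Chapter 7]{LS} and \cite[Lemmas 4.1 and 4.4, Remark 4.5]{Lacker}.

\begin{lemma}\label{lem:entropy}
Let $\tilde Z$ consist of $k$ particles with initial law $f_0^{\otimes k}$ and forces $E_t(\tilde X_i)+\tilde b_i(t)$. Suppose that $\tilde b$ is progressive for a filtration in which the noise is Brownian, and that $\|\tilde b\|<\infty$ a.s. Then the law $\mathsf P$ of $\tilde Z$ satisfies $\mathsf P\ll\Fb$.

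If $\|\tilde b\|$ is bounded, the two laws are equivalent. The density process is then the stochastic exponential of $\sum_i\int\pi_{i,t}\cdot d\theta_i$, where $\pi_{i,t}(\tilde Z)=\E[\tilde b_i(t)\mid\tilde Z_{[0,t]}]$. Stopping it at a canonical stopping time $\mathcal T'$ defines a law $G$ that agrees with $\mathsf P$ on $\{\mathcal T'>T\}$, and
\[
D_{KL}(G\,\|\,\Fb)=\frac12\sum_{i\le k}\E_{\mathsf P}\int_0^{\mathcal T'\wedge T}|\pi_{i,t}|^2dt .
\]
\end{lemma}

The next lemma removes the action of particle $N$ on the others, but keeps their action on it. Removing both would double the exponent $\lambda'/2$ in Step 4 and lose the sharp constant.

\begin{lemma}\label{lem:cavity}
Let $Z'=(Z_1,\dots,Z_{N-1})_{[0,t]}$, and let $\E'$ refer to the system with particle $N$ deleted. For nonnegative measurable functions $\varphi$ and $\psi$,
\begin{align}
\E[D_N(t)\,\varphi(Z')]&\le\E'\varphi(Z'),\label{eq:cav1}\\
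\E[D_N(t)\,\psi(Z',Z_N(t))]&\le e^{d\gamma T}\|f_0\|_\infty\,\E'\int_{\R^{2d}}\psi(Z',z)\,dz .\label{eq:cav2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the first time that particle $N$ is within distance $\varepsilon$ of another particle. Then $D_N(\cdot\wedge\mathcal S)$ is a martingale. Under the measure it defines, the system has up to $\mathcal S$ the following law, by Girsanov's theorem and weak uniqueness. The first $N-1$ particles evolve without particle $N$. Particle $N$ has independent initial datum and noise, and moves in the field
\[
\frac1{N-1}\sum_{i<N}(K\one_{|\cdot|>\varepsilon})(x-X_i(s)).
\]
Continue this last system up to time $t$. Given the first $N-1$ paths, the field is bounded and does not depend on $v$. By the maximum principle for the kinetic Fokker--Planck equation, the conditional density of $Z_N(t)$ is at most $e^{d\gamma t}\|f_0\|_\infty$. This proves both inequalities with $\one_{t<\mathcal S}$ inserted on the left. Let $\varepsilon\downarrow0$ and use the absence of collisions.
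\end{proof}

The third lemma compares the approaches of the interacting particles with those of independent ones.

\begin{lemma}\label{lem:transfer}
Let $\mathcal P$ be a set of pairs of labels. Let $\mathcal A$ be the set of records $(n,i,j,Z_{ij}(t_n))$, $i<j$, of the approaches of pairs in $\mathcal P$. Let $\Phi$ be a bounded measurable function of $\mathcal A$ that changes by at most $2$ when one record is deleted. Then
\[
\big|\E^*\Phi-\bar\E[\Phi\mid\Omega_0]\big|\le|\mathcal P|\,r^{d-1}N^{-\eta/3}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_s(z_1,\dots,z_N)$ be the expectation of $\Phi$ when the records up to time $s$ are kept, and the particles then move independently in the field $E$, starting from $z$ at time $s$. Apply Lemma \ref{lem:linear} between consecutive grid times and sum. This gives
\[
\E^*\Phi-\bar\E[\Phi\mid\Omega_0]=\sum_i\int_0^T\E^*\big[b_i(s)\cdot\nabla_{v_i}\Phi_s(Z(s))\big]ds .
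\]

Fix $i$ and $s$. For $t_n>s$, let $\Phi^{(n)}$ be the value of $\Phi$ after deleting the records that involve $i$ at grid times in $(s,t_n)$. Let $\Phi^{(\infty)}$ be its value after deleting all such records later than $s$. Then
\[
\Phi=\Phi^{(\infty)}+\sum_{t_n>s}\big(\Phi^{(n)}-\Phi^{(n+1)}\big).
\]
The first term does not depend on the path of $i$ after $s$. The $n$-th difference depends on that path only from $t_n$ on, and is bounded by $2\sum_{j:\{i,j\}\in\mathcal P}\one_{\mathcal I}(Z_{ij}(t_n))$. By independence and the Markov property, its expectation has the form $U_{s,t_n}\varphi(z_i)$, where $\varphi$ does not depend on $z_i$. Hence \eqref{eq:grad} gives
\[
|\nabla_{v_i}\Phi_s(z)|\le C\sum_{t_n>s}\ \sum_{j:\{i,j\}\in\mathcal P}(t_n-s)^{-1/2}\,\psi_{t_n-s}(z_i-z_j).
\]
Here $\psi_\tau(z_1-z_2)$ is the probability that two independent $\hat P$-particles, started at $z_1$ and $z_2$, have relative state in $\mathcal I$ at time $\tau$. The error is therefore at most
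\begin{equation}\label{eq:err}
C|\mathcal P|\sum_n\int_0^{t_n}\tau^{-1/2}\,\E^*\big[|b_1|\,\psi_\tau(Z_{12})\big](t_n-\tau)\,d\tau .
\end{equation}

The Gaussian kernel gives $0\le\psi_\tau\le1$, $\|\psi_\tau\|_{L^1}\le C|\mathcal I|$ and $\|\psi_\tau\|_\infty\le C\tau^{-2d}|\mathcal I|$. By Proposition \ref{prop:apriori}(c), the range $\tau\ge N^{-\eta}$ contributes $\lessapprox N^{(2d+1)\eta}\nu|\mathcal I|\le N^{-\eta}|\mathcal I|$ to each integral.

For $\tau<N^{-\eta}$, use $|b_1|\le C+CN^{-1}\sum_{j\ne1}|X_{1j}|^{-\alpha}$. By Proposition \ref{prop:apriori}(a) with three particles, the terms other than $j=2$ have total expectation at most $C\|\psi_\tau\|_{L^{q'}}\lessapprox|\mathcal I|$. They contribute $\lessapprox N^{-\eta/2}|\mathcal I|$.

For $j=2$ we use that the states in $\mathcal I$ are incoming. The noiseless flow, run backward for a time $\tau$ from $(x,w)\in\mathcal I$, reaches the position $x-c_\tau w$, where $c_\tau=\int_0^\tau e^{\gamma s}ds\ge\tau$. Since $x\cdot w\le-h|w|^2$, this position has norm at least $(h+\tau)N^{-\delta}$. Also, $\E|y+\xi|^{-\alpha q'}\le C|y|^{-\alpha q'}$ for every centered isotropic Gaussian $\xi$, because $\alpha q'<d$. A linear change of variables now gives
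\[
\int|x|^{-\alpha q'}\psi_\tau(x,w)\,dx\,dw\le C|\mathcal I|\,\big((h+\tau)N^{-\delta}\big)^{-\alpha q'} .
\]
By Proposition \ref{prop:apriori}(a), the term $j=2$ contributes
\[
\lessapprox N^{-1+\alpha\delta}|\mathcal I|\int_0^\infty\tau^{-1/2}(h+\tau)^{-\alpha}d\tau\le CN^{\alpha\delta-(\alpha-1/2)\eta}|\mathcal I| .
\]
There are at most $T/h$ terms in \eqref{eq:err}, and $\alpha>1$. So the error is at most $|\mathcal P|r^{d-1}N^{C\delta-\eta/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:enc}]
\textbf{(a)} We first work under $\bar\PP$. Given the path of particle $1$, the expected number of its approaches with particle $2$ is at most $C|\mathcal I|/h\le N^{C\delta}r^{d-1}$. So $\bar\E n_1\le N^{1-p+C\delta}$. By conditional independence, two approaches with different partners contribute at most $N^{2(1-p)+C\delta}$ to $\bar\E[n_1(n_1-1)]$. This is negligible because $p>1$.

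Consider next two approaches of the same pair, at $t_n$ and $t_n+s$. Given the first, the expected number of second approaches with $s\ge N^{-\eta}$ is at most $CN^{2d\eta}|\mathcal I|/h\le N^{-\eta}$, by \eqref{eq:grad}. For $h\le s<N^{-\eta}$, w.o.p.\ the relative velocity changes by at most $s^{1/2}\log N$ on $[t_n,t_n+s]$. The two times to closest approach then satisfy
\[
\mathsf t'=\mathsf t-s+O(s^{3/2}N^\delta\log N).
\]
As $\mathsf t'\ge h$ and $\mathsf t\le2h+r$, this forces $s=h$ and $\mathsf t\ge2h-r$. Such states fill a fraction at most $2N^{-\eta}$ of $\mathcal I$. Repeated approaches thus contribute at most $N^{1-p+C\delta-\eta}$, and $\bar\E[n_1(n_1-1)]$ is negligible.

Now apply Lemma \ref{lem:transfer} to the pairs containing $1$, with $\Phi=n_1$ and $\Phi=n_1\one_{n_1\ge2}$. Since $\PP(\Omega_0)\ge1/2$, this proves (a).

\textbf{(b)} By (a) and exchangeability, an approach between two of the first $k$ particles has probability at most $k^2N^{-p+C\delta}$. This is $o(k\epsilon_N)$, because $k\le\Lambda/\epsilon_N$ and $p<2$.

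Under $\bar\PP$, the density $\mathsf f_t(x,w)$ of $Z_{12}(t)$ is jointly continuous and at most $Ce^{-c|w|^2}$, by Lemma \ref{lem:linear}. An approach is $\lambda$-strong exactly when
\[
|x^\perp|\le\rho(w):=r\Big(\frac{c_\alpha\kappa^2}{\lambda|w|\log N}\Big)^{1/(2\alpha-1)},
\]
and $\rho(w)\le2R$ for $|w|\ge N^{-\delta}$. For fixed $w$, the corresponding positions form a cylinder of volume $\omega_{d-1}\rho(w)^{d-1}|w|(h+r)$, which shrinks to the origin. By dominated convergence, the expected number of $\lambda$-strong approaches of a pair is
\[
(1+o(1))\,\omega_{d-1}\int_0^T\!\!\int\mathsf f_t(0,w)\,\rho(w)^{d-1}|w|\,dw\,dt=(1+o(1))\Big(\frac{\lambda_*}\lambda\Big)^{p/2}\frac{\Gamma\epsilon_N}N .
\]

For a pair $e=\{i,j\}$ with $i\le k<j$, let $I_e$ indicate that $e$ has a $\lambda$-strong approach. By the bound on repeated approaches, $\bar\E I_e$ has the same asymptotics. Each $I_e$ is independent of the family of indicators of pairs disjoint from $e$. The Chen--Stein bound \cite[Theorem 1]{AGG} gives
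\[
\Big|\bar\PP\Big(\sum_eI_e=0\Big)-e^{-\sum_e\bar\E I_e}\Big|\le\sum_{e\cap e'\ne\emptyset}\big(\bar\E I_e\,\bar\E I_{e'}+\one_{e\ne e'}\bar\E[I_eI_{e'}]\big)\le kN^{2(1-p)+C\delta},
\]
where we conditioned on the common particle. Conditioning on $\Omega_0$ has a negligible effect. Lemma \ref{lem:transfer}, with $|\mathcal P|\le kN$, transfers the result to $\PP^*$ with error $o(k\epsilon_N)$.

\textbf{(c)} We discard finitely many negligible events. Under $\bar\PP$, an approach of particle $1$ with $|x^\perp|<rN^{-\delta}$ has probability at most $CN(rN^{-\delta})^{d-1}$. By Lemma \ref{lem:transfer} we may assume under $\PP^*$ that there is none. We also assume that $n_1\le1$, that $\|b_1^\far\|\le1$, and that the event of Proposition \ref{prop:apriori}(b) holds. The analogue of $Q_1(T)$ with kernel $K-K^\near$ has expectation $\lessapprox N^{-1}R^{d-2\alpha}$, so we may assume that it is less than $1$.

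\emph{Encounters are almost straight.} Let $J_n=[(n-4)h,(n+4)h]\cap[0,T]$. Call a particle \emph{agitated} in $J_n$ if its velocity oscillates there by more than $N^{-2\eta}$. The field, the friction and, w.o.p., the noise contribute $o(N^{-2\eta})$ to this oscillation. So agitation of $i$ forces $\int_{J_n}|b_i|\ge N^{-2\eta}/2$. By the Markov and Jensen inequalities, the expected number of such $n$ is at most
\[
CN^{4\eta}\,\E^*\int_0^T|b_i|^\beta dt\lessapprox N^{4\eta+1-d/\alpha},
\]
which is negligible. Displacements within a window are $o(\ell)$. So at most $CN^{1/q}$ particles come within $\ell/2$ of a given particle during one window. By exchangeability, we may therefore assume that particle $1$ is never agitated, and that no particle is agitated in a window during which it comes within $\ell/2$ of particle $1$. In such a window the relative motion is uniform, up to errors $O(N^{-2\eta})$ in velocity and $O(rN^{-\eta})$ in position.

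\emph{Every encounter comes from an approach.} Suppose that $|X_{1j}(t)|\le R$. Then $|X_{1j}|\le2R$ on an interval of length $RN^{-1/q}/2$ containing $t$. Bound the expected occupation time by Proposition \ref{prop:apriori}(a). The probability that such $j$ and $t$ exist with $|V_{1j}(t)|\le2N^{-\delta}$, or with $t\notin[4h,T-4h]$, is then $\lessapprox NR^{d-1}(N^{-d\delta}+h)$. This is negligible, and we discard that event.

In the remaining case put $\bar t=t+\mathsf t(Z_{1j}(t))$, so that $|\bar t-t|\le RN^\delta$. Choose $n$ with $\bar t-t_n\in[h+r/2,2h+r/2)$. The straight line issued from $Z_{1j}(t_n)$ is within $O(rN^{-\eta})$ of $X_{1j}(t)$ at time $t$. Its impact vector therefore has norm at most $2R$, and its time of closest approach is
\[
t^*=\bar t+O\big(rN^{\delta-\eta}+RN^{2\delta-2\eta}\big)=\bar t+o(r).
\]
Hence $1$ and $j$ have an approach at $t_n$, and $|t-t^*|\le h/2$. In particular, (R0) holds if $n_1=0$.

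\emph{The signal approximates the force.} Let $n_1=1$. Then only the partner $j$ comes within distance $R$, and only on the support of $g$. There, $X_{1j}$ differs from the line $y(t)=x^\perp+(t-t^*)w$ by $O(N^{\delta-\eta}|y(t)|)$. So on the set $\{|X_{1j}|\le R\}$, the difference $b_1^\near-g$ has norm $O(N^{\delta-\eta}\|g\|)=o(1)$. On the rest of the support of $g$ we have $|y|\ge R/2$, and the squared norm of $g$ there is at most
\[
CN^{-2+\delta}R^{1-2\alpha}=CN^{-(2\alpha-2)\delta}=o(1).
\]
Thus $\|b_1^\near-g\|=o(1)$. Together with the two bounds on the far parts, this gives (R1).
\end{proof}

\section{Further discussion}\label{sec:dis}

\subsection{Trajectories and time marginals}

In the three-dimensional Coulomb case, an encounter at distance $r=N^{-2/3}$ changes a velocity by about $N^{-1/3}$. At a later fixed time this change is hidden by the noise. But it occurs within a time $N^{-2/3}$, over which the Brownian increment is also of size $N^{-1/3}$. This is the heuristic reason why the size of chaos in Theorem \ref{thm:main} is so much smaller than the one for time marginals in \cite{JQWZ,JW2}.

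\subsection{Limits of the result}

The theorem requires $\kappa>0$, and gives nothing new for bounded or Lipschitz kernels. It assumes more than \cite{LWW} about the initial law and the noise. Unlike \eqref{eq:LWW}, its error terms are not shown to be uniform in the mass. For fixed $k$ it gives the exact order of the Hellinger distance, but not that of the total variation distance. Attractive singularities, the endpoint $\alpha=d/2$ (which contains the planar Coulomb force) and the range $\alpha\ge d-1/2$ are not treated.

\appendix

\section{Proof of Lemma \ref{lem:linear}}\label{app:linear}

The kernel of $P_\tau$ is Gaussian, with covariance comparable to $\operatorname{diag}(\tau^3I,\tau I)$. The derivative of its mean in the initial velocity is $(O(\tau),O(1))$. Since $(1+|y|)e^{-|y|^2/2}\le Ce^{-|y|^2/4}$, the bound \eqref{eq:grad} holds for $P_\tau$. Now iterate Duhamel's formula
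\[
u_s=P_{t-s}\varphi+\int_s^tP_{s'-s}(E_{s'}\cdot\nabla_vu_{s'})\,ds' .
\]
By the semigroup property of $\hat P$, the $n$-th term of the series for $\nabla_vu_s$ is bounded by $\hat P_{t-s}|\varphi|$ times the $n$-fold convolution of $C\tau^{-1/2}$ at $t-s$. These convolutions sum to at most $C(t-s)^{-1/2}$, which gives \eqref{eq:grad}.

For smooth $E$ and $\varphi$, the formula and \eqref{eq:ito} follow from It\^o's formula. For bounded $E$, mollify it. The series converge by dominated convergence, and the transition laws by Girsanov's theorem. The extra drift term in \eqref{eq:ito} vanishes in the limit, because $Z(s)$ has a density. A monotone class argument extends both identities to bounded Borel $\varphi$. For the identity in expectation, it uses the integrability of $(t-s)^{-1/2}\E|b(s)|$. The same proof applies to $N$ particles, for fixed $N$.

Finally, $f_t\le C\hat P_t^*f_0$ gives the Gaussian bound. The dual Duhamel formula gives $\|f_t-P^*_{t-s}f_s\|_{L^1}\le C(t-s)^{1/2}$. Since $P^*$ is strongly continuous on $L^1$, continuity of $f$ follows. \qed

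\section{Proof of Proposition \ref{prop:apriori}}\label{app:apriori}

\paragraph{The initial condition.}
By a union bound, the probability that $\phi(X_{ij}(0))>N^{1-1/q}$ for some pair is $\lessapprox N^{2-d/(\alpha-1)}$. Truncate $\phi$ at that level and apply Bernstein's inequality conditionally on $X_i(0)$. The truncated sums satisfy the constraints defining $\Omega_0$ w.o.p. Thus $\PP(\Omega_0^c)\lessapprox N^{2-d/(\alpha-1)}$. The inequality $2-d/(\alpha-1)<1-p$ is equivalent to $(\alpha-1)(2\alpha-3)<d$, which holds under Assumption \ref{ass}(a). So $\PP(\Omega_0^c)$ is negligible.

\paragraph{Proof of (a).}
We adapt the computation of \cite{BJS}. Let $F_n$ be the $n$-particle density under $\PP^*$, and put
\[
e_n=\frac12\sum_{i\le n}|z_i|^2+\frac1{N-1}\sum_{i<j\le n}\phi_a(x_i-x_j),\qquad w_n=e^{\varsigma(t)e_n},\qquad Y_n=\int F_n^qw_n .
\]
Here $\varsigma'=-\varsigma-2\varsigma^2$, and $\varsigma(0)>0$ is small in terms of $f_0$ and $T$. Initially $F_n\le2f_0^{\otimes n}$, and the potential part of $e_n$ is at most $Cn$ on the support of $F_n$. Hence $Y_n(0)<y_0^n$, with $y_0$ independent of $a$ and $N$.

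We may regularize at fixed $N$. Replace $\phi_a$ by a smooth radial potential between $0$ and $\phi_a$, with gradient bounded by $|S|$, that equals $\phi_a$ outside a small ball. Mollify the remaining bounded force. Approximate the initial density in the weighted $L^q$ norm by symmetric, smooth, compactly supported ones. The regularized densities are smooth with Gaussian decay, which justifies the integrations by parts below for small $\varsigma(0)$. Their laws converge in total variation, by Girsanov's theorem and the absence of collisions. So (a) passes to the limit.

The BBGKY hierarchy reads
\[
\partial_tF_n+\mathcal H_nF_n+\sum_{i\le n}\nabla_{v_i}\cdot(J_i-\gamma v_iF_n)=\frac12\sum_{i\le n}\Delta_{v_i}F_n .
\]
Here $\mathcal H_n$ is the divergence-free transport field of $n$ particles with pair force $S/(N-1)$, and
\[
|J_i|\le(A+\|K_0\|_\infty)F_n+J_i^S,\qquad J_i^S=\int|S(x_i-x_{n+1})|\,F_{n+1}\,dz_{n+1},\qquad F_{N+1}=0 .
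\]
We bound each contribution to $Y_n'$. Transport gives at most $\varsigma\int e_nF_n^qw_n$, since $\mathcal H_ne_n=\sum_ix_i\cdot v_i\le e_n$. Friction gives at most $\gamma(q-1)ndY_n$. With $\mathcal J=\frac{q(q-1)}2\int F_n^{q-2}|\nabla_vF_n|^2w_n$, diffusion gives
\[
-\mathcal J+\frac12\int\big(\varsigma nd+\varsigma^2|v|^2\big)F_n^qw_n .
\]
By Young's inequality, the flux $J$ gives at most
\[
\mathcal J+\frac{\varsigma^2}2\int|v|^2F_n^qw_n+q^2\sum_i\int F_n^{q-2}|J_i|^2w_n .
\]
As $|v|^2\le2e_n$, the term $\varsigma'\int e_nF_n^qw_n$ absorbs all terms containing $e_n$ or $|v|^2$.

Next, $F_n^{q-2}|J_i^S|^2\le F_n^q+|J_i^S|^q$. H\"older's inequality and $e_{n+1}\ge e_n+|z_{n+1}|^2/2$ give $\int|J_i^S|^qw_n\le C\|S\|_{L^{q'}}^qY_{n+1}$. Therefore
\[
Y_n'\le C_1nY_n+C_1\|S\|_{L^{q'}}^q\,nY_{n+1},\qquad Y_{N+1}=0,
\]
with $C_1$ independent of $a$, $n$ and $N$. Since $\alpha q'<d$, we have $\|S\|_{L^{q'}}\to0$ as $a\to0$. Fix $a$ so small that the solution of $y'=C_1y+C_1\|S\|^q_{L^{q'}}y^2$, $y(0)=y_0$, stays finite on $[0,T]$. Downward induction on $n$ gives $Y_n\le y^n$. H\"older's inequality then yields (a), with $\mathsf g$ proportional to $\exp(-\varsigma(T)|z|^2/(2q-2))$.

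\paragraph{Proof of (b).}
Fix $s,\tau\in[0,T]$ and a ball of radius $\rho\ge\ell$. By (a), the probability that the ball contains at least $n$ of the points $X_j(s)+\tau V_j(s)$ is at most $\binom Nn(C\rho^{d/q'})^n$. This is at most $e^{-n}$ for $n\ge C'N\rho^{d/q'}$, and $N\rho^{d/q'}\ge N^{1/q}$. Also $\max_j|Z_j(s)|\le N^{1/q}/2$ w.o.p. Take a union bound over dyadic radii and a polynomial net of centers. W.o.p., every ball of radius $\rho\ge\ell$ contains at most $CN\rho^{d/q'}$ of these points.

Put $\omega(x)=1+(|x|+\ell)^{-\alpha}$. Summing over dyadic shells, and using $d/q'>\alpha$, we get w.o.p.
\begin{equation}\label{eq:morrey}
\sup_y\frac1N\sum_j\omega(y-X_j(s)-\tau V_j(s))\le C,\qquad\sup_y\frac1N\sum_j\omega^2(y-X_j(s)-\tau V_j(s))\lessapprox N\nu^2 .
\end{equation}

By It\^o's formula, $e^{-Ct}(N+e_N(Z(t)))$ is a nonnegative supermartingale with mean $O(N)$. So $\sup_te_N\le N^{12}$ with probability $1-O(N^{-10})$. On that event all speeds and forces are at most $N^C$. The fixed-time bounds on a grid of polynomially small mesh, together with the Brownian modulus of continuity, now give (b).

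Finally, (a) with $n=N$ gives $\E^*\exp(c\sum_j|V_j(t)|^2)\le C^N$. By Jensen's inequality in time, w.o.p.
\begin{equation}\label{eq:kin}
\int_0^T\frac1N\sum_j|V_j|^2dt\le C .
\end{equation}

\paragraph{Proof of (c).}
Write $\|\cdot\|_\beta$ for the norm of $L^\beta(\PP^*)$. Since $\alpha\beta q'<d$, part (a) shows that $|X_{12}(t)|^{-\alpha}$ and $b_1(t)$ are bounded in $L^{\beta'}$ for some $\beta'>\beta$, uniformly in $t$ and $N$. This gives the first claim. By H\"older's inequality, it also lets us ignore the complements of events that hold w.o.p.\ in the estimates below.

W.o.p.\ particle $1$ has at most $CN^{1/q}$ neighbors within distance $\ell$ at time $t$. So (a) gives
\begin{equation}\label{eq:inner}
\Big\|\frac1{N-1}\sum_{j\ne1}(K_\alpha\one_{|\cdot|\le\ell})(X_{1j}(t))\Big\|_\beta^\beta\lessapprox N^{1-\beta}\ell^{d-\alpha\beta}=\nu^\beta .
\end{equation}
Also $|(K_\alpha\one_{|\cdot|\le\ell})*\bar\rho_t|\le C\nu$.

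Now let $\Psi$ be a Borel function with $|\Psi|\le C\omega$, so that $\|\Psi\|_\infty\le CN\nu$. Let $\tau_0=N^{-D}$ with $D$ large. We claim that, for $t\ge\tau_0$,
\begin{equation}\label{eq:volterra}
\Big\|\frac1{N-1}\sum_{j\ne1}\Psi(X_{1j}(t))-\Psi*\bar\rho_t(X_1(t))\Big\|_\beta\le C'N^{C/q}\nu+C\int_0^t\frac{\|b_1(s)\|_\beta}{\sqrt{t-s}}\,ds .
\end{equation}
Put $t'=t-\tau_0$. Let $u_s^y$ be the function $(x,v)\mapsto\Psi(y-x)$, propagated backward from time $t$ with the force $E\one_{[0,t']}$. Let $\mu_s$ be the empirical measure, and set $\Delta(y)=\langle\mu_{t'}-f_{t'},u^y_{t'}\rangle$.

\emph{Reduction to $\Delta$.} All forces are at most $N^C$ outside an event of probability $O(N^{-10})$. Apply Girsanov's theorem, stopped when this bound fails, and Pinsker's inequality. For large $D$, switching off all forces on $[t',t]$ changes the law of $(Z(t'),Z(t))$ by $O(N^{-10})$ in total variation. The same holds for the McKean particle. Without forces, and given $Z(t')$ and $X_1(t)$, the variables $\Psi(X_{1j}(t))$, $j\ne1$, are independent with means $u_{t'}^{X_1(t)}(Z_j(t'))$. The expected conditional variance of their average is at most $CN^{-1}\E^*\omega^2(X_{12}(t))\lessapprox\nu^2$. The diagonal term and the change of normalization cost $C\nu$. So the variable on the left of \eqref{eq:volterra} differs from $\Delta(X_1(t))$ by $\lessapprox\nu$ in $L^2$.

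\emph{The fluctuation term.} By \eqref{eq:ito},
\begin{gather}
\Delta(y)=\Xi(y)+\int_0^{t'}\frac1N\sum_jb_j\cdot\nabla_vu_s^y(Z_j)\,ds,\label{eq:duh}\\
\Xi(y)=\langle\mu_0-f_0,u_0^y\rangle+\frac1N\sum_j\int_0^{t'}\nabla_vu_s^y(Z_j)\cdot dW_j .\notag
\end{gather}
By \eqref{eq:grad}, with $\tau=\int_0^{t-s}e^{-\gamma s'}ds'$ and a Gaussian vector $\xi$,
\begin{equation}\label{eq:gradu}
|\nabla_vu_s^y(x,v)|\le C(t-s)^{-1/2}\,\E_\xi\,\omega(y-x-\tau v-\xi).
\end{equation}
The bracket of the martingale in $\Xi(y)$ is always at most $N^C$. By \eqref{eq:morrey} and Fubini's theorem, it is $\lessapprox\nu^2\log N$ w.o.p. Under $f_0$, the function $u_0^y$ is bounded by $CN\nu$ and has variance at most $CN\nu^2$. The exponential martingale inequality and Bernstein's inequality, with $\PP(\Omega_0)\ge1/2$, give $|\Xi(y)|\lessapprox\nu$ w.o.p.\ for each $y$.

By Gaussian smoothing on $[t',t]$, the map $y\mapsto u^y_{t'}$ is $N^C$-Lipschitz in the supremum norm. So \eqref{eq:duh} and \eqref{eq:grad} define a version of $\Xi$ whose Lipschitz constant has $L^\beta$ norm at most $N^C$. A polynomial net then yields
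\begin{equation}\label{eq:Xi}
\Big\|\sup_{|y|\le N}|\Xi(y)|\Big\|_\beta\lessapprox\nu .
\end{equation}

\emph{The drift term.} Evaluate \eqref{eq:duh} at $y=X_i(t)$, which has norm at most $N$ w.o.p. By \eqref{eq:morrey}, used at $(s,\tau)$ and at $(t,0)$, the matrix
\[
\Big(N^{-1}\E_\xi\,\omega\big(X_i(t)-X_j(s)-\tau V_j(s)-\xi\big)\Big)_{i,j}
\]
has row and column sums at most $C$ w.o.p. By Schur's test, its operator norm on $\ell^\beta$ is then at most $C$. Exchangeability, \eqref{eq:gradu} and Minkowski's inequality give \eqref{eq:volterra}.

Apply \eqref{eq:volterra} to the components of $K_0$, $L$ and $S\one_{|\cdot|>\ell}$, and add \eqref{eq:inner}. The map $\Pi$ is $1$-Lipschitz and fixes $L*\bar\rho_t$. So $\|b_1(t)\|_\beta$ is itself bounded by the right side of \eqref{eq:volterra}, with new constants. The interval $[0,\tau_0]$ contributes at most $C\tau_0^{1/2}$ to the integral. Gronwall's lemma for the kernel $(t-s)^{-1/2}$ gives $\|b_1(t)\|_\beta\lessapprox\nu$ for $t\ge\tau_0$, and (c) follows.

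\paragraph{Proof of (d).}
Let $t\ge\tau_0$, and subtract the sum in \eqref{eq:inner} from $b_1(t)$. The result has $L^\beta$ norm $\lessapprox\nu$. It is always at most $CN$, and at most $C$ w.o.p.\ by \eqref{eq:morrey}. Its second moment is therefore $\lessapprox\nu^\beta\lessapprox N^{1-d/\alpha}$. For $t<\tau_0$ that moment is bounded. The rest of $b_1^\far$ comes from distances in $(R,\ell]$. By the bound on the number of neighbors and by (a), its second moment is $\lessapprox N^{-1}R^{d-2\alpha}$. Hence $\E^*\|b_1^\far\|^2$ is negligible.

It remains to bound $\PP^*(\zeta\le T)$. Take $\Psi=L$, componentwise. Since $L$ is bounded, $|\nabla_vu_s^y|\le C(t-s)^{-1/2}$. So \eqref{eq:duh} and \eqref{eq:Xi} give $\|\sup_{|y|\le N}|\Delta(y)|\|_\beta\lessapprox\nu$. Let $\rho^N_s$ be the empirical measure of the positions. Since $L$ is Lipschitz, $\Delta=L*(\rho^N_{t'}-\bar\rho_{t'})+o(1)$ uniformly, on the event in (b). By Markov's inequality,
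\[
\PP^*\Big(\sup_{|y|\le N}|L*\rho_{t'}^N(y)|>A-\tfrac12\Big)\lessapprox N^{1-d/\alpha},\qquad 0\le t'\le T-\tau_0 .
\]
On the event \eqref{eq:kin} we have $\|L*\rho^N_t-L*\rho^N_s\|_\infty\le C|t-s|^{1/2}$. It therefore suffices to use the last bound at finitely many times, whose number does not depend on $N$. With (b), this gives $\PP^*(\zeta\le T)\lessapprox N^{1-d/\alpha}$. \qed

\end{document}
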